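\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}

\title{The Chv\'atal--Gomory Rank of the Tur\'an Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Tur\'an inequality is the sharp bound on the number of edges of an $r$-uniform hypergraph on $n$ vertices with no clique of size $a$. For graphs, Raymond derived it with fewer than $n$ rounds of Chv\'atal--Gomory cuts, and she suggested looking for a similar derivation for hypergraphs. We prove that the number of rounds needed is superlinear for every $a>r\geq3$. It is at least $n^{2-o(1)}$ when $r=3$, and $\Omega(n^{r/2})$ when $a$ is large in terms of $r$. For $r=3$, merely coming within $\varepsilon$ of the Tur\'an density takes $\varepsilon^{-2+o(1)}$ rounds or more. The reason is an Edwards-type theorem: every $3$-uniform hypergraph with $M$ edges has a clique-free subhypergraph that beats the Tur\'an density by $M^{2/3-o(1)}$ edges, and the exponent $2/3$ is optimal. The proofs require no knowledge of the Tur\'an numbers or of the extremal hypergraphs.
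\end{abstract}

\maketitle

\section{Introduction}

Mantel and Tur\'an determined how many edges a graph on $n$ vertices can have if it has no clique of size $a$. Tur\'an then asked for the corresponding number $ex(n,a,r)$ for $r$-uniform hypergraphs. This turned out to be far harder, already for $a=4$ and $r=3$, where he conjectured the limiting density $\frac59$.

Raymond \cite{Ray} studied the problem through the Tur\'an polytope $T(n,a,r)$, the convex hull of the clique-free edge sets. For $r=2$ she gave a cutting-plane proof of Tur\'an's theorem: averaging the bounds for $n-1$ vertices and rounding down gives the exact bound for $n$ vertices. Thus $n-a$ rounds of Chv\'atal--Gomory cuts suffice. Her paper ends with the suggestion that a well-chosen sequence of cuts might also work for hypergraphs, because only one direction of the polytope matters.

Some sequence of cuts always exists, so the question is how deep it has to be. We prove in Theorem~\ref{main} that for no $a>r\geq3$ does a linear number of rounds suffice, however the cuts are chosen. For $r=3$ and every $a\geq4$, the number of rounds is at least of order
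$$\frac{n^2}{\log^4n}.$$
This remains true if one starts from all facets of $T(n,a,3)$ that involve at most $cn^3/\log^4n$ variables. The obstruction is already present in the asymptotic problem: reaching the Tur\'an density up to an error $\varepsilon$ takes $\Omega(\varepsilon^{-2}/\log^4(1/\varepsilon))$ rounds, against $O(1/\varepsilon)$ for graphs. The same holds for every finite family of forbidden $3$-uniform hypergraphs whose Tur\'an density is neither $0$ nor $\frac34$, and in that generality the exponent $2$ is sharp (Theorem~\ref{tight}).

The main difficulty is that we must improve on extremal hypergraphs that we cannot describe. We show that they always have a nontrivial component of order at least three. We then bias or permute them so that this component correlates with any given sparse weighting of the edges.

\subsection{Some Notation}

An \emph{$r$-graph} is an $r$-uniform hypergraph, and $K^r_n$ is the complete one on $[n]=\{1,\ldots,n\}$. We identify an $r$-graph $G$ on $[n]$ with the symmetric function on $[n]^r$ that is $1$ on edges and $0$ elsewhere, including on tuples with a repeated vertex. We let $d_n=ex(n,a,r)/\binom nr$, and $\pi=\lim d_n>0$ is the \emph{Tur\'an density}. For a set $S$ of edges, $x(S)=\sum_{e\in S}x_e$. For a vector $w\geq0$, $|w|$ is the sum of its entries. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on the forbidden hypergraphs unless we say otherwise.

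\subsection{Previous Work}

Hypergraph Tur\'an problems are surveyed in \cite{Kee}. The recent preprint \cite{False} uses colourings of pairs to beat Tur\'an's conjectured density $\frac34$ for $K^3_5$. This is a good reason not to assume that extremal hypergraphs come from vertex partitions.

Chv\'atal, Cook and Hartmann \cite{CCH} proved rank lower bounds for many classical polytopes by following a point along a segment. Rothvo\ss{} and Sanit\`a \cite{RS} phrased this method in terms of the length of the integer vectors that cut the point off. Lemma~\ref{box} is their argument, and our work lies in verifying its hypothesis. General results of Eisenbrand and Schulz \cite{ES} bound the rank of the Tur\'an inequality by $O(n^r)$. We know of no earlier lower bound for $r\geq3$.

Theorem~\ref{surplus} is a Tur\'an analogue of Edwards' bound for maximum cuts \cite{Edw}, and is related to the inverse Tur\'an problem of \cite{BC}. For hypergraph cuts, where the construction to be beaten is an explicit random partition, such bounds appear in \cite{CFKS,RT,JP}. We borrow the removal of high-degree vertices from \cite{CFKS} and the use of matrix energy from \cite{RT}. The random transpositions in Lemma~\ref{swap} follow Bollob\'as and Scott \cite{BS}.

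\section{Cutting-Plane Proofs of Tur\'an Bounds}

This section sets up the model and the general tools for the following theorem, in which $\rk(n,a,r)$ is the rank of the Tur\'an inequality as defined below.

\begin{theorem}\label{main}
Fix $a>r\geq3$. For all large $n$,
$$\rk(n,a,r)\geq
\begin{cases}
c\,n^2/\log^4n&\text{if }r=3,\\
c\,n^{7/6}&\text{if }r\geq4\text{ and }a=r+1,\\
c\,n^{3/2}&\text{if }r\geq4\text{ and }a\geq r+2,\\
c\,n^{r/2}&\text{if }r\geq4\text{ and }a\geq a_0(r),
\end{cases}$$
where $a_0(r)$ depends only on $r$.
\end{theorem}

\subsection{Model}

\begin{definition}
Let $E=E(K^r_n)$. The \emph{Tur\'an polytope} $T=T(n,a,r)\subseteq\mathbb R^E$ is the convex hull of the characteristic vectors of the $K^r_a$-free edge sets. We write $\opt(w)=\max_{x\in T}w\cdot x$. We use three relaxations of $T$, all contained in $[0,1]^E$.
\begin{itemize}
\item The \emph{linear relaxation} $P$ requires $x(S)\leq\binom ar-1$ for the edge set $S$ of each $a$-clique.
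\item The \emph{clique relaxation} $Q(n,a,r)$ of \cite{Ray} requires $x(S)\leq ex(i,a,r)$ for the edge set $S$ of each $i$-clique, $a\leq i\leq n-1$.
\item The \emph{local relaxation} $L_M$ requires every inequality that is valid for $T$ and has at most $M$ nonzero coefficients.
\end{itemize}
\end{definition}

The \emph{Chv\'atal--Gomory closure} $R'$ of a rational polytope $R$ is obtained by adding the cut $w\cdot x\leq\lfloor b\rfloor$ whenever $w$ is integral and $w\cdot x\leq b$ is valid for $R$. Repeating this for $t$ \emph{rounds} gives $R^{(t)}$. The \emph{rank} of an inequality over $R$ is the least $t$ for which it is valid for $R^{(t)}$. The \emph{Tur\'an inequality} is $x(E)\leq ex(n,a,r)$, and $\rk(n,a,r)$ is its rank over $P$.

\subsection{General considerations}

\begin{lemma}\label{box}
Suppose that $\opt(w)\geq p|w|$ for every $w\geq0$ with at most $M$ nonzero entries. Then $[0,p]^E\subseteq L_M$. If $R$ contains both $T$ and $[0,p]^E$, then $[0,p-t/M]^E\subseteq R^{(t)}$ for all $t\leq pM$. In particular, the Tur\'an inequality has rank at least $(p-d_n)M$ over $R$.
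\end{lemma}

\begin{proof}
Let $w^+$ be the positive part of $w$. The maximum of $w\cdot x$ on $[0,q]^E$ is $q|w^+|$, and $\opt(w)=\opt(w^+)$ because $T$ is down-monotone. This gives the first claim.

For the second, we use induction on $t$. Let $w$ be integral and let $w\cdot x\leq b$ be valid for $R^{(t)}$. If $w^+$ has at most $M$ nonzero entries, then $p|w^+|\leq\opt(w)\leq\lfloor b\rfloor$. Otherwise $|w^+|>M$, and
$$\Big(p-\frac{t+1}M\Big)|w^+|\leq\Big(p-\frac tM\Big)|w^+|-1\leq b-1.$$
In both cases the next box satisfies the cut.
\end{proof}

Since $L_M\subseteq P$ for $M\geq\binom ar$, the lemma then applies to $R=P$. Next we record what averaging \cite{KNS} and doubling, the two ingredients of Raymond's proof, give for general $r$.

\begin{lemma}\label{doubling}
For $n>r$ we have $0\leq d_{n-1}-d_n\leq\frac{r(r-1)}{n(n-1)}$. Hence $\pi\leq d_n\leq\pi+\frac{r(r-1)}n$.
\end{lemma}

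\begin{proof}
Averaging over the $(n-1)$-subsets gives $d_n\leq d_{n-1}$. Copying a vertex of largest degree creates no clique, so $ex(n,a,r)\geq(1+\frac r{n-1})\,ex(n-1,a,r)$. This says that $d_n\geq(1-\frac{r(r-1)}{n(n-1)})d_{n-1}$. The last claim follows by summing.
\end{proof}

For comparison, here is the graph case, which is an easy application of the method of \cite{CCH}.

\begin{proposition}
For fixed $a\geq3$, $\rk(n,a,2)=\Theta(n)$.
\end{proposition}

\begin{proof}
The upper bound is in \cite{Ray}. A graph with $M$ edges has a proper colouring with $k=O(\sqrt M)$ colours, where we take $k$ divisible by $a-1$. Split the colours at random into $a-1$ equal groups. Each edge joins two different groups with probability $\pi k/(k-1)$. So Lemma~\ref{box} applies with $M=\lfloor cn^2\rfloor$ and $p=\pi+3/n\geq d_n+1/n$.
\end{proof}

The first fact that we need about extremal hypergraphs concerns their differences.

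\begin{definition}
Let $f$ be a function of $r$ vertices. Given pairs $(u_1^0,u_1^1),\ldots,(u_j^0,u_j^1)$ and vertices $v_{j+1},\ldots,v_r$, the \emph{$j$th difference} of $f$ is
$$\sum_{\epsilon\in\{0,1\}^j}(-1)^{\epsilon_1+\cdots+\epsilon_j}f(u_1^{\epsilon_1},\ldots,u_j^{\epsilon_j},v_{j+1},\ldots,v_r).$$
\end{definition}

A \emph{complete bipartite} $3$-graph consists of all triples that meet both sides of a partition.

\begin{lemma}\label{third}
Let $r\geq3$, and consider a sequence of $K^r_a$-free $r$-graphs whose orders tend to infinity and whose densities tend to $d>0$. Suppose that the third difference at $r+3$ random vertices is nonzero with probability tending to $0$. Then $r=3$, $d\leq\frac34$, and the sequence contains complete bipartite $3$-graphs with both sides arbitrarily large.
\end{lemma}

\begin{proof}
Fix $k\geq r$ and $t\geq a+3$, and let $s$ be large in terms of these. Along a subsequence, some $r$-graph $J$ on $[k]$ of density at least $d$ is induced by a proportion of the $k$-tuples that is bounded away from zero. By H\"older's inequality, applied in each coordinate as in \cite{Erd}, a proportion bounded away from zero of all choices of disjoint $s$-sets $V_1,\ldots,V_k$ have every transversal inducing $J$. So eventually there is such a choice on which all third differences at distinct vertices vanish.

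By the product Ramsey theorem, we can shrink the $V_i$ to size $t$ so that whether an $r$-set $e\subseteq\bigcup V_i$ is an edge depends only on $z=(|e\cap V_i|)_{i}$. This defines a $\{0,1\}$-valued function $f$ on $\{z\in\mathbb Z_{\geq0}^k:\sum z_i=r\}$ whose third differences vanish. By Newton's interpolation formula, $f$ is a polynomial of degree at most two, which we may take to be a quadratic form since $\sum z_i=r$. No $V_i$ is a clique, so $f$ vanishes when some $z_i=r$. Therefore
$$f(z)=\sum_{i<l}b_{il}z_iz_l.$$

Some $b_{il}$ is nonzero because $J$ has an edge. Each nonzero $b_{il}$ satisfies $b_{il}\,y(r-y)=1$ for $y=1,\ldots,r-1$. This forces $r=3$ and $b_{il}=\frac12$, and then $V_i\cup V_l$ is complete bipartite. Moreover, the three coefficients on any triangle of $[k]$ sum to $0$ or $1$. So the pairs with $b_{il}=\frac12$ meet every triangle an even number of times, and hence form a cut. Thus $J$ is complete bipartite and $d\leq\frac34+O(1/k)$. Since $k$ and $t$ were arbitrary, the lemma follows.
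\end{proof}

\section{Rank Bounds for $T(n,a,3)$}

In this section we forbid a finite nonempty family $\F$ of $3$-graphs without isolated vertices. The definitions of $T$, $L_M$, $\opt$, $d_n$ and $\pi$ carry over, and so does Lemma~\ref{box}. The relaxation $P$ now requires $x(S)\leq|S|-1$ for the edge set $S$ of each copy of a member of $\F$. We assume throughout that
$$\F=\{K^3_a\}\text{ for some }a\geq4,\qquad\text{or}\qquad\pi\notin\{0,\tfrac34\}.$$

\begin{theorem}\label{surplus}
Let $w\geq0$ be supported on at most $M$ triples, $M\geq2$, and let these triples cover $N\geq3$ vertices. Then
$$\opt(w)\geq\left(\pi+c\max\left\{\frac1N,\ \frac1{(M\log^4M)^{1/3}}\right\}\right)|w|.$$
\end{theorem}

For $\F=\{K^3_a\}$, complete $3$-graphs show that the power of $M$ is optimal, by Lemma~\ref{doubling}. In polyhedral terms, a valid inequality that cuts off $(\pi+\varepsilon)\mathbf1$ has $\Omega(\varepsilon^{-3}/\log^4(1/\varepsilon))$ nonzero coefficients, while a clique inequality does the job with $O(\varepsilon^{-3})$. In this sense no class of facets is substantially more efficient than the cliques.

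We normalize $|w|=1$, let $V$ be the set of covered vertices, and let $S=\opt(w)-\pi$. Let $W$ be the symmetric tensor with $W_{uvv'}=w_{\{u,v,v'\}}$ for distinct indices and zeros elsewhere, and write $W(x,y,z)$ for its trilinear form. Let $A$ be the codegree matrix, $A_{uv}=\sum_{v'}W_{uvv'}$. Its diagonal is zero and its entries sum to $6$. For a matrix $B$ we write $B(x)=x^{\mathsf T}Bx$.

\subsection{Biasing an extremal hypergraph}

There is a sequence of $\F$-free $3$-graphs with orders tending to infinity and densities tending to $\pi$, whose third differences are nonzero with probability bounded away from zero. Indeed, if no subsequence of the extremal $3$-graphs works, then Lemma~\ref{third} shows that $\pi\leq\frac34$ and that all complete bipartite $3$-graphs are $\F$-free. Hence $\pi=\frac34$ and $\F=\{K^3_a\}$ with $a\geq5$. In that case we use Tur\'an's cyclic construction. Take four equal parts $V_i$, $i\in\mathbb Z_4$, and omit the triples with two vertices in $V_i$ and the third in $V_i\cup V_{i+1}$. This is $K^3_5$-free, has limiting density $\frac34$, and has third difference $\pm3$ at any three disjoint pairs from $V_1\times V_2$.

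We pass to a limit using the following form of the Aldous--Hoover theorem.

\begin{theorem}[Elek and Szegedy \cite{ESz}]
Let $G_1,G_2,\ldots$ be $3$-graphs with orders tending to infinity. There are a subsequence and a measurable $F:[0,1]^7\to\{0,1\}$, with coordinates indexed by the nonempty subsets of $[3]$ and invariant under permutations of $[3]$, such that the following holds for each finite set $V$. Let $\xi_U$, for $U\subseteq V$ with $1\leq|U|\leq3$, be independent and uniform in $[0,1]$. Let $\Gamma(\xi)$ consist of the triples $e$ with $F((\xi_U)_{U\subseteq e})=1$. Then the pullback of $G_i$ under a uniformly random map $V\to V(G_i)$ converges in distribution to $\Gamma(\xi)$ along the subsequence.
\end{theorem}

For our sequence, $\E F=\pi$, the $3$-graph $\Gamma(\xi)$ is almost surely $\F$-free, and its third difference at six distinct vertices is nonzero with positive probability. We do not know how $F$ uses its seven variables. The next lemma makes this irrelevant.

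\begin{lemma}\label{bias}
There are constants $\eta>0$ and $\mu_1,\mu_2,\mu_3\in\mathbb R$, depending only on $F$, such that for all $x^1,x^2,x^3\in[-1,1]^V$,
$$S\geq\eta\,W(x^1,x^2,x^3)+\sum_{i=1}^3\mu_iA(x^i).$$
\end{lemma}

\begin{proof}
The space $L^2([0,1]^7)$ has an orthonormal basis of products $\prod_{I\in\mathcal S}\alpha_I(\xi_I)$, where $\mathcal S$ is a family of nonempty subsets of $[3]$ and each $\alpha_I$ is a nonconstant Walsh function. Such a function takes the values $\pm1$ and has mean zero. If $F$ involved only families that do not cover $[3]$, its third difference would vanish almost surely. So we can fix a family $\mathcal S$ that covers $[3]$, and functions $\alpha_I$, with
$$\beta=\E\Big[F\prod_{I\in\mathcal S}\alpha_I(\xi_I)\Big]\neq0.$$
Changing the sign of one $\alpha_I$ if needed, we assume that $\beta>0$.

The inequality to be proved is affine in each coordinate $x^i_v$, so we may assume that all of them are $\pm1$. We make the following random choices.
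\begin{enumerate}
\item Choose signs $\epsilon_1,\epsilon_2,\epsilon_3$ uniformly subject to $\epsilon_1\epsilon_2\epsilon_3=1$.
\item Give the vertices independent uniform classes $\chi(v)\in[3]$.
\item Independently for each $v$, with $i=\chi(v)$, choose signs $s_{v,I}$ for the sets $I\in\mathcal S$ containing $i$, uniformly subject to $\prod_Is_{v,I}=\epsilon_ix^i_v$.
\item Call $U\subseteq V$ \emph{active} if $\chi$ is injective on $U$ and $\chi(U)\in\mathcal S$, and then let $s_U=\prod_{v\in U}s_{v,\chi(U)}$. Choose the $\xi_U$ independently, with density $1+s_U\alpha_{\chi(U)}$ if $U$ is active and uniformly otherwise.
\end{enumerate}
The law of $\xi$ is absolutely continuous, so $\Gamma(\xi)$ is still almost surely $\F$-free.

Fix a triple $e$. Given the first three steps, the probability that $e\in\Gamma(\xi)$ is
$$\sum_{\mathcal U}\widehat F(\mathcal U)\prod_{U\in\mathcal U}s_U,\qquad\text{where}\quad\widehat F(\mathcal U)=\int F\prod_{U\in\mathcal U}\alpha_{\chi(U)}(\xi_U)\,d\xi$$
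and $\mathcal U$ runs over the families of active subsets of $e$. The empty family contributes $\pi$.

For a nonempty $\mathcal U$, let $O$ be the set of vertices $v$ for which some $s_{v,I}$ occurs an odd number of times in $\prod s_U$. We claim that $O\neq\emptyset$. Take $U\in\mathcal U$. At most one class is repeated in $e$. Let $v$ be the vertex of $U$ in that class if there is one, and any vertex of $U$ otherwise. Then $U$ is the only active subset of $e$ that contains $v$ and has classes $\chi(U)$, so $s_{v,\chi(U)}$ occurs exactly once.

Averaging over step (3) turns $\prod s_U$ into zero, unless for every $v\in O$ all of the signs $s_{v,I}$ occur an odd number of times. In that case it gives $\prod_{v\in O}\epsilon_{\chi(v)}x_v^{\chi(v)}$. Averaging over step (1) then leaves two possibilities. Either $O$ consists of two vertices of the same class, or $O=e$ has one vertex of each class. In the second case $\mathcal U$ must consist of all active subsets of $e$, so $\widehat F(\mathcal U)=\beta$.

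Finally we average over $\chi$. By the symmetry of $F$ there are constants $\mu_i$ such that
$$\Pr(e\in\Gamma(\xi))=\pi+\frac\beta{27}\sum_{(u,v,v')}x^1_ux^2_vx^3_{v'}+\sum_{i=1}^3\mu_i\sum_{(u,v)}x^i_ux^i_v,$$
where the sums run over ordered tuples of distinct vertices of $e$. Multiply by $w_e$ and sum over $e$.
\end{proof}

\subsection{The surplus}

If all $\mu_i\geq0$, then $x^1=x^2=x^3=\mathbf1$ gives $S\geq6\eta$, and Theorem~\ref{surplus} holds. So we assume that some $\mu_i<0$. Setting the other two vectors to zero gives
\begin{equation}\label{quad}
-A(x)\leq CS\qquad\text{for all }x\in[-1,1]^V.
\end{equation}
Let $B=(A^2)^{1/2}$. This matrix is positive semidefinite and $|A(x)|\leq B(x)$, so Lemma~\ref{bias} also gives
\begin{equation}\label{cubic}
W(x,y,z)\leq C\big(S+B(x)+B(y)+B(z)\big)\qquad\text{for all }x,y,z\in[-1,1]^V.
\end{equation}

\begin{lemma}\label{energy}
We have $\tr B\leq CS$. Hence $A$ has operator norm $\|A\|\leq CS$, and $S\geq c/N$.
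\end{lemma}

\begin{proof}
Let $\Pi$ be the projection onto the negative eigenspaces of $A$. Since $\tr A=0$, we have $\tr B=-2\sum_{u\neq v}A_{uv}\Pi_{uv}$. We round $\Pi$ with Krivine's sine trick \cite{Kri}. The entrywise powers of $\Pi$ are submatrices of its tensor powers, so they have norm at most $1$. Thus the matrix $(\sin(\Pi_{uv}/4))_{u,v}$ has norm at most $\sinh\frac14<\frac12$, and it becomes positive definite when its diagonal entries are replaced by ones.

Let $x$ be the vector of signs of a centred Gaussian vector with this covariance. By the arcsine formula, $\E x_ux_v=c'\Pi_{uv}$ for $u\neq v$, with an absolute constant $c'>0$. Taking expectations in \eqref{quad} gives $\tr B\leq CS$. Finally, $\|A\|\leq\tr B$ and $6=A(\mathbf1)\leq N\|A\|$.
\end{proof}

\begin{lemma}\label{tensor}
Let $\Theta$ be a symmetric tensor on $V^3$ with $\sum_{u,v}\Theta_{uvv'}^2\leq1$ for every $v'$. Then $\langle W,\Theta\rangle\leq CS\log^2N$.
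\end{lemma}

\begin{proof}
Let $\Lambda_{v'v''}=\sum_{u,v}\Theta_{uvv'}\Theta_{uvv''}$. This matrix is positive semidefinite with diagonal entries at most $1$, so its eigenvalues lie in $[0,N]$. Let $\Pi_0$ be its spectral projection for $[0,2)$, and let $\Pi_i$ be the one for $[2^i,2^{i+1})$ when $i\geq1$. Put $U_i=\sum_{l\geq i}\Pi_l$. Since $U_0=I$ and $2^iU_i\preceq\Lambda$ for $i\geq1$, every $2^iU_i$ has diagonal entries at most $1$. Telescoping gives
$$I\otimes I\otimes I=\sum_{0\leq i\leq\log_2N}\big(\Pi_i\otimes U_i\otimes U_i+U_{i+1}\otimes\Pi_i\otimes U_i+U_{i+1}\otimes U_{i+1}\otimes\Pi_i\big).$$
Let $\ell=20\log N$. As $W$ and $\Theta$ are symmetric, it is enough to prove that
\begin{equation}\label{scale}
\langle W,(U\otimes U'\otimes\Pi_i)\Theta\rangle\leq CS\,(2^{-i}\ell^2+\ell)\qquad\text{for }U,U'\in\{U_i,U_{i+1}\}.
\end{equation}

Let $g,g'$ be independent standard Gaussian vectors, and put
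$$x=2^{i/2}Ug,\qquad y=2^{i/2}U'g',\qquad z=\Pi_i\,\Theta(Ug,U'g',\cdot).$$
Then $\E\,W(x,y,z)$ is $2^i$ times the left-hand side of \eqref{scale}. The covariance of $z$ is at most $\Pi_i\Lambda\Pi_i$, which is at most $\Lambda$ and at most $2^{i+1}I$. So the covariances of $x$, $y$ and $z$ all have diagonal entries at most $1$ and norm at most $2^{i+1}$. By Lemma~\ref{energy},
$$\E\big(B(x)+B(y)+B(z)\big)\leq C2^iS.$$

Each $z_v$ is a bilinear form in $g,g'$ whose singular values satisfy $\sum\sigma_l^2\leq1$. Hence $\E e^{\pm z_v/2}=\prod(1-\sigma_l^2/4)^{-1/2}\leq2$. It follows that the event
$$\|x\|_\infty\leq\sqrt\ell,\qquad\|y\|_\infty\leq\sqrt\ell,\qquad\|z\|_\infty\leq\ell$$
fails with probability at most $8Ne^{-\ell/2}=8N^{-9}$. On this event, \eqref{cubic} applied to $x/\sqrt\ell$, $y/\sqrt\ell$ and $z/\ell$ gives
$$W(x,y,z)\leq C\ell^2S+C\ell\big(B(x)+B(y)+B(z)\big).$$
By H\"older's inequality with exponents $8,8,2,4$, the complement of the event contributes at most $CN^{-2}$ to each $\E|x_uy_vz_{v'}|$. It therefore contributes at most $CN^{-2}\leq CS$ to $\E\,W(x,y,z)$. This proves \eqref{scale}.
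\end{proof}

\begin{proof}[Proof of Theorem~\ref{surplus}]
Lemma~\ref{energy} gives $S\geq c/N$. For the other bound, write $A[X,Y]=\sum_{u\in X,v\in Y}A_{uv}$. Let $Z\subseteq V$, and apply \eqref{quad} to the vector that is $1$ on $Z$ and $-\frac16$ elsewhere. This gives
$$A[Z,V\setminus Z]\leq CS+3A[Z,Z]+\tfrac12.$$
Also $A[Z,Z]\leq|Z|\,\|A\|\leq C|Z|S$. So the triples that meet $Z$ have total weight at most $\frac12A[Z,V]\leq\frac14+C_1|Z|S$, for a constant $C_1$.

Let $\theta=12C_1MS$, and let $Z$ be the set of vertices that lie in more than $\theta$ triples of the support. Then $|Z|\leq3M/\theta$, so the support triples that avoid $Z$ have weight at least $\frac12$. Let $\Theta$ equal $(2\theta)^{-1/2}$ on all orderings of these triples, and $0$ elsewhere. Lemma~\ref{tensor} gives $3(2\theta)^{-1/2}\leq CS\log^2N$. Since $N\leq3M$, we obtain $S^3\geq c/(M\log^4M)$.
\end{proof}

\subsection{Consequences for cutting planes}

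\begin{corollary}\label{rate}
For all small $\varepsilon>0$ and all $n\geq3$, deriving $x(E)\leq(\pi+\varepsilon)\binom n3$ from $P$ takes at least $c\,\varepsilon^{-2}/\log^4(1/\varepsilon)$ rounds. The same holds when starting from $L_M$ with $M=\lfloor c\,\varepsilon^{-3}/\log^4(1/\varepsilon)\rfloor$. In particular, $\rk(n,a,3)\geq cn^2/\log^4n$ for large $n$.
\end{corollary}

\begin{proof}
For this $M$, Theorem~\ref{surplus} gives the hypothesis of Lemma~\ref{box} with $p=\pi+2\varepsilon$. So the inequality is still violated after any number $t<\varepsilon M$ of rounds. For the last claim, take $\varepsilon=6/n$ and use Lemma~\ref{doubling}.
\end{proof}

This proves Theorem~\ref{main} for $r=3$. Raymond showed that $Q(n,a,2)$ has integrality gap less than one in the $\mathbf1$-direction, so that a single cut completes each step of her induction. For $r=3$ this fails by a polynomial factor.

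\begin{corollary}
Fix $a\geq4$. Then $ex(n,a,3)=\pi\binom n3+\Theta(n^2)$. For all $n$ in a set of positive lower density, the integrality gap of $Q(n,a,3)$ in the $\mathbf1$-direction is $\Theta(n)$, and the Tur\'an inequality has rank at least $cn/\log^4n$ over $Q(n,a,3)$.
\end{corollary}

\begin{proof}
Theorem~\ref{surplus} with $w=\mathbf1$ and Lemma~\ref{doubling} give $c/n\leq d_n-\pi\leq6/n$. So for a large constant $C$, the differences $d_{n-1}-d_n$ with $k<n\leq Ck$ add up to at least $c/(2k)$. Each is at most $6/k^2$. Therefore $\Omega(k)$ of them are $\Theta(n^{-2})$.

For $n>a$, the polytope $Q(n,a,3)$ contains $[0,d_{n-1}]^E$, and by averaging its optimum in the $\mathbf1$-direction is $d_{n-1}\binom n3$. So the gap is $(d_{n-1}-d_n)\binom n3$. For the rank, apply Lemma~\ref{box} with $p=d_{n-1}\leq\pi+12/n$ and $M=\lfloor cn^3/\log^4n\rfloor$.
\end{proof}

\subsection{A matching upper bound}

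Let $\F_0$ consist of the $3$-graphs with at most six edges that cover all pairs of some four vertices. Mubayi \cite{Mub} showed that its Tur\'an number is $t(n)=\lfloor\frac n3\rfloor\lfloor\frac{n+1}3\rfloor\lfloor\frac{n+2}3\rfloor$, so $\pi=\frac29$.

\begin{theorem}\label{tight}
For $\F_0$ and large $n$, the rank of $x(E)\leq t(n)$ over $P$ lies between $cn^2/\log^4n$ and $Cn^2$.
\end{theorem}

By averaging over sets of $O(1/\varepsilon)$ vertices, this also shows that the exponent in Corollary~\ref{rate} is sharp for $\F_0$.

\begin{proof}
The lower bound is Corollary~\ref{rate} with $\varepsilon=C/n$. For the upper bound we turn an induction that removes the three vertices of an edge, as in \cite{KM}, into cuts.

Let $X$ be a set of $k\geq4$ vertices, let $e\subseteq X$ be a triple, and let $D$ be the set of triples of $X$ that meet $e$. In an $\F_0$-free $3$-graph containing $e$, the three vertices of $e$ have disjoint links on $X\setminus e$, and the union of these links is $K_4$-free. Each vertex of $X\setminus e$ forms an edge with at most one pair of $e$. So at most
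$$b=ex(k-3,4,2)+(k-3)+1=t(k)-t(k-3)$$
members of $D$ are edges.

We claim that for $D'\subseteq D\setminus\{e\}$ of size $s\geq b$, the inequality
$$x(D')+(s-b+1)x_e\leq s$$
has rank at most $s-b$. For $s=b$ it holds on $P$, because $D'\cup\{e\}$ contains a forbidden copy. For a set of size $s+1$, add the inequalities of its $s$-subsets and $(b-1)x_e\leq b-1$, divide by $s$, and round down. This proves the claim. So after $O(n^2)$ rounds, for all $X$ and $e$ at once,
\begin{equation}\label{local}
x_e=1\quad\text{implies}\quad x(D)\leq t(k)-t(k-3).
\end{equation}

Write $E[X]$ for the set of triples of $X$. Suppose that we have also derived $x(E[Y])\leq t(|Y|)$ whenever $|Y|<k$, which is trivial for $k=4$. Since $t(k)=k^3/27+O(k)$, averaging and one more round give $x(E[X])\leq q$ for an integer $q\leq t(k)+O(k)$.

Suppose that $q>t(k)$, and let $\Phi$ be the face $x(E[X])=q$ of the current polytope $R$. On $\Phi$ we have $x(D)\geq q-t(k-3)$, so \eqref{local} gives $x_e<1$ for every $e\in E[X]$. Hence $\Phi'$ satisfies $x_e\leq0$ for all these $e$, and so it is empty. Every face $\Phi$ of a rational polytope satisfies $\Phi'=R'\cap\Phi$ \cite[\S23.1]{Sch}. Thus $x(E[X])<q$ on $R'$, and $x(E[X])\leq q-1$ on $R''$. So the step from $k-1$ to $k$ takes $O(k)$ rounds, and the total is $O(n^2)$.
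\end{proof}

\section{Rank Bounds for $T(n,a,r)$}

Now fix $a>r\geq4$. Here we work with an exactly extremal $K^r_a$-free $r$-graph $G$ on $[n]$, and we measure the surplus from $d_n$ instead of $\pi$. Throughout, $n$ is large, $w\geq0$ and $|w|=1$. For a vertex set $A$, we let $w(A)=\sum_{e\supseteq A}w_e$.

\subsection{Using the components of $G$}

With the uniform measure on $[n]$, the Hoeffding decomposition of $G$ is
$$G(v_1,\ldots,v_r)=\sum_{I\subseteq[r]}h_{|I|}\big((v_i)_{i\in I}\big).$$
Here $h_j$ is symmetric, has mean zero in each variable, and satisfies $|h_j|\leq2^j$. By orthogonality, the $j$th difference of $G$ at independent random vertices has mean square $2^j\sum_{I\supseteq[j]}\|h_{|I|}\|_2^2$.

\begin{lemma}\label{level}
There is $\beta=\beta(a,r)>0$ such that, for all large $n$, $\|h_j\|_2\geq\beta$ for some $j$ with $3\leq j\leq r$. If $a$ is large enough in terms of $r$, we can take $j=r$.
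\end{lemma}

\begin{proof}
If the first claim failed, the third difference, which is an integer, would be nonzero with probability tending to $0$ along a subsequence. This contradicts Lemma~\ref{third}, since $r\geq4$.

For the second claim, split the vertices into $\lfloor\frac{a-1}{r-1}\rfloor$ equal parts and omit the $r$-sets that lie inside a part. This shows that $1-d_n\leq1-\pi\leq C_ra^{1-r}$, where $C_r$ depends only on $r$. Call a set of size less than $r$ \emph{crowded} if a proportion at least $2^{-r-2}$ of the $r$-sets containing it are non-edges. By Markov's inequality, the proportion of crowded sets of each size is at most $2^{r+2}C_ra^{1-r}$. So for large $a$ the empty set is not crowded, and a random $2a$-set contains on average at most $a-1$ crowded sets.

Call a non-edge \emph{isolated} if it has no crowded subset. Every $2a$-set contains more than $a$ sets that are crowded or isolated, because deleting a vertex from each of them leaves no non-edge. So a proportion at least $\binom{2a}r^{-1}$ of all $r$-sets are isolated. Pair the vertices of an isolated non-edge with $r$ random vertices. With probability at least $\frac12$ the other $2^r-1$ transversals are all edges, and then the $r$th difference is $\pm1$. Hence $\|h_r\|_2\geq c$.
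\end{proof}

We fix $j$ as in the lemma, with $j=r$ when $a$ is large. For a function $f$ on the $j$-subsets of $[n]$, let $\partial f(J)$ be its $j$th difference at a set $J$ of $j$ disjoint ordered pairs. Let $\Delta(f)=n^j\,\E|\partial f(J)|$, where $J$ is uniformly random.

\begin{lemma}\label{swap}
Let $w$ have at most $M$ nonzero entries, and let $f(A)=w(A)/\binom rj$ for $|A|=j$. Then $\opt(w)\geq d_n+c\,\Delta(f)/\sqrt M$.
\end{lemma}

\begin{proof}
Take a random matching $\mathcal M$ of $\lfloor n/2\rfloor$ ordered pairs and an independent random permutation $\phi$ of $[n]$. For $\sigma\in\{\pm1\}^{\mathcal M}$, let $\phi_\sigma$ be the map that swaps each pair with sign $-1$ and then applies $\phi$. Put
$$X(\sigma)=\sum_ew_e\,G(\phi_\sigma(e))\leq\opt(w).$$
This is a multilinear polynomial in $\sigma$ of degree at most $r$, with at most $2^rM$ nonzero coefficients $\widehat X(J)$, $J\subseteq\mathcal M$. Let $Y=X-\widehat X(\emptyset)$. Bonami's inequality $\|Y\|_4\leq3^{r/2}\|Y\|_2$ \cite[Chapter~9]{OD} and H\"older's inequality give $\max Y\geq\frac12\|Y\|_1\geq c\|Y\|_2$. Since $\E\widehat X(\emptyset)=d_n$, Parseval's identity and Cauchy--Schwarz give
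$$\opt(w)\geq d_n+\frac c{\sqrt M}\,\E\sum_{|J|=j}|\widehat X(J)|.$$

Fix $\mathcal M$, a set $J\subseteq\mathcal M$ of size $j$, and the values of $\phi$ on its $2j$ vertices. An edge contributes to $\widehat X(J)$ only if it contains exactly one vertex from each pair of $J$. The image of its other vertices is then a uniformly random $(r-j)$-subset of the remaining $n-2j$ vertices. Writing $\deg$ for the degree function of $G$ on $j$-sets, the conditional expectation of $\widehat X(J)$ is therefore
$$2^{-j}\binom rj\,\partial f(J)\cdot\frac{\partial\deg(\phi(J))}{\binom{n-2j}{r-j}}.$$
Here we use that $r$-sets containing a whole pair cancel in both differences.

On tuples of distinct vertices, $(r-j)!\deg/n^{r-j}$ is the average of $G$ over its last $r-j$ variables. The $j$th difference of this average is bounded by $2^j$ and has mean square $2^j\|h_j\|_2^2$, so its mean absolute value is at least $\beta^2$. Repeated vertices have probability $O(1/n)$, so the fraction above has mean absolute value at least $c$. Since $\phi(J)$ is independent of $J$, and there are at least $cn^j$ sets $J$, the lemma follows.
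\end{proof}

\begin{lemma}\label{heavy}
For every set $A$ of size $j-1$, $\opt(w)\geq d_n-C/n+c\,w(A)^2$.
\end{lemma}

\begin{proof}
Let $0\leq\lambda\leq2^{-j}$. Define a random map $\phi:[n]\to[n]$ by first sending the vertices of $A$ to independent uniform vertices, and then sending the others independently according to the density $1+\lambda h_j(\phi(A),\cdot)$. The pullback of $G$ is $K^r_a$-free.

Expand in powers of $\lambda$ the probability that $e$ belongs to the pullback. The constant term is $\E G\geq d_n-C/n$. The coefficient of $\lambda$ is
$$\sum_{v\in e\setminus A}\E\big[G(\phi(e))\,h_j(\phi(A),\phi(v))\big],$$
computed for uniform $\phi$. Each summand is $\|h_j\|_2^2$ if $A\subseteq e$. Otherwise it is $0$, because some vertex of $A$ occurs only in $h_j$. The remaining terms are $O(\lambda^2)$. Thus $\opt(w)\geq d_n-C/n+\beta^2\lambda\,w(A)-C\lambda^2$. Take $\lambda$ to be a small multiple of $w(A)$.
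\end{proof}

\subsection{Sparse weights with small differences}

Lemma~\ref{swap} gives nothing when $\Delta(f)$ is small. In that case we show that most of the weight of a sparse $f$ lies on large stars around smaller sets.

\begin{lemma}\label{records}
For each $\gamma>0$ there are $\theta>0$ and $C_2$, depending only on $j$ and $\gamma$, such that the following holds for large $n$. Let $f\geq0$ be a function on the $j$-subsets of $[n]$ with total weight $1$ and with $M'\leq\theta n^j$ nonzero values. Then there are a family of nonempty sets, called \emph{records}, and a subfamily $H$ of the support of $f$ with these properties.
\begin{enumerate}
\item[(i)] The weight of $H$ is at least $1-4\Delta(f)-\gamma$.
\item[(ii)] For $e\in H$, the union $\kappa(e)$ of the records contained in $e$ is a record, and $\kappa(e)\neq e$.
\item[(iii)] At most $C_2M'/n^2$ records have size $j-2$.
\item[(iv)] Suppose that for each record $\kappa$ and each $(j-1)$-set $B\supseteq\kappa$, we select at most $\delta n$ sets $e\in H$ with $e\supseteq B$ and $\kappa(e)=\kappa$. Then the selected sets have weight at most $C_2\delta$.
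\end{enumerate}
\end{lemma}

\begin{proof}
Let $\theta_j=1$ and $\theta_{j-1}=2^{-j-2}$, and let $\theta_s=\zeta\theta_{s+1}^2$ for $0\leq s\leq j-2$, where $\zeta=\zeta(j,\gamma)$ is small. In this proof $C$ depends only on $j$.

For $|A|\leq j$, let $\rho(A)$ be the largest number such that a proportion at least $\theta_{|A|}$ of the $j$-sets containing $A$ have $f\geq\rho(A)$. Then a proportion less than $\theta_{|A|}$ of them have $f>\rho(A)$. We have $\rho(e)=f(e)$ for $j$-sets, and $\rho(\emptyset)=0$ if $\theta$ is small. Double counting the weight gives
\begin{equation}\label{mass}
\sum_{|A|=i}\rho(A)\,n^{j-i}\leq C/\theta_i.
\end{equation}

Put $\tau=2^{j+1}$ and $\rho^*(A)=\tau^{-|A|}\rho(A)$. Call a nonempty set $A$ a record if $\rho^*(A)>\rho^*(D)$ for all $D\subsetneq A$. In particular $\rho(A)>\rho(D)\geq0$, so double counting the support gives (iii). Moreover, for $|D|<l\leq j$,
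\begin{equation}\label{rare}
\text{the proportion of records among the $l$-sets containing $D$ is at most }\theta_{|D|}/\theta_l.
\end{equation}
Indeed, for each such record, a proportion at least $\theta_l$ of the $j$-sets containing it have $f>\rho(D)$.

For $e$ in the support, let $\kappa(e)$ be an inclusion-minimal maximizer of $\rho^*$ among the subsets of $e$. It is a record, and
\begin{equation}\label{dominate}
f(e)\leq\tau^j\rho(\kappa(e)).
\end{equation}
Let $H$ consist of those $e$ for which $\kappa(e)\neq e$ and every record in $e$ is contained in $\kappa(e)$. Then (ii) holds. In (iv), each record $\kappa$ accounts for at most $\delta n^{j-|\kappa|}$ selected sets, so (iv) follows from \eqref{mass} and \eqref{dominate}. It remains to prove (i).

Suppose first that $\kappa(e)=e$. Then $\rho(A)<f(e)/\tau$ for all $A\subsetneq e$. Pair the vertices of $e$ with $j$ random distinct vertices outside $e$. Each other transversal has weight above $f(e)/\tau$ with probability at most $2\theta_{j-1}$. So with probability at least $\frac12$ none does, and then $|\partial f|\geq f(e)/2$. Hence these sets $e$ have total weight at most $4\Delta(f)$.

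Suppose next that $\kappa=\kappa(e)$ has size $i<j$ and that $e$ contains a record $A\not\subseteq\kappa$. Since $\kappa$ maximizes $\rho^*$, it is not contained in $A$. So $D=A\cap\kappa$ is a proper subset of both. Let $s=|D|$. Given $\kappa$ and $D$, \eqref{rare} leaves at most $C(\theta_s/\theta_{s+1})n^{j-i}\leq C\zeta\theta_in^{j-i}$ choices for $e$. By \eqref{mass} and \eqref{dominate}, these sets have total weight at most $C\zeta$, which is at most $\gamma$ for small $\zeta$.
\end{proof}

\subsection{Proof of the bounds}

By Lemma~\ref{box}, the next theorem gives rank at least $c\sqrt M$, over $P$ and even over $L_M$. This completes the proof of Theorem~\ref{main}.

\begin{theorem}
Fix $a>r\geq4$, and let $c_0>0$ be small. Let $M$ be $\lfloor c_0n^{7/3}\rfloor$, or $\lfloor c_0n^3\rfloor$ if $a\geq r+2$, or $\lfloor c_0n^r\rfloor$ if $a\geq a_0(r)$. For large $n$, every $w\geq0$ with at most $M$ nonzero entries satisfies
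$$\opt(w)\geq\Big(d_n+\frac c{\sqrt M}\Big)|w|.$$
\end{theorem}

\begin{proof}
Let $|w|=1$, and let $f$ be as in Lemma~\ref{swap}. It has total weight $1$ and at most $2^rM$ nonzero values. Choose $\gamma>0$ with $7\gamma2^r\leq(1-d_a)/2$. If $\Delta(f)\geq\gamma$, then Lemma~\ref{swap} finishes the proof. Otherwise, for small $c_0$, Lemma~\ref{records} gives a family $H$ of weight at least $1-5\gamma$.

It is enough to find a $K^j_a$-free family $H^*$ of $f$-weight at least $1-7\gamma$. Indeed, the $r$-sets all of whose $j$-subsets lie in $H^*$ then form a $K^r_a$-free $r$-graph. Its $w$-weight is at least $1-7\gamma\binom rj\geq d_n+(1-d_a)/2$.

\smallskip
\emph{Large cliques.} Let $a\geq a_0(r)$, where $a_0(r)\geq r2^r+r$ is large enough that $j=r$ in Lemma~\ref{level}. We show that $H^*=H$ works. Suppose that $H$ contains an $a$-clique. By (ii), each $r$-subset of the clique contains a record and is not covered by its records. So within the clique, an $(i-1)$-set lies in at most $r-i$ records of size $i$. Hence a proportion at most $r/(a-r)$ of the $i$-subsets are records. A random $r$-subset then contains on average fewer than $r2^r/(a-r)\leq1$ records, a contradiction.

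\smallskip
\emph{The other two cases.} Now $M\leq c_0n^3$. Let $b=\min(a,j+2)$.

If $b=j+1$, we need a preliminary step. In this case $j=r\geq4$, $a=r+1$ and $M\leq c_0n^{7/3}$. If some $(j-1)$-set has $w(A)\geq C_3n^{-1/2}$, for a large constant $C_3$, then Lemma~\ref{heavy} gives $\opt(w)\geq d_n+1/n$, and we are done. So assume that none does. By (iii), the number of records of size $j-2$ is $q\leq2^rC_2c_0n^{1/3}$. Let $\mathcal A$ be the family of $(j-1)$-sets that contain at least three of them. Each member of $\mathcal A$ gives a triangle in the link graph of some $(j-4)$-set in this family of records. These link graphs have at most $j^2q$ edges in total, and a graph with $m$ edges has at most $m^{3/2}$ triangles. So $|\mathcal A|\leq(j^2q)^{3/2}$. We delete from $H$ all sets that contain a member of $\mathcal A$. This costs at most $C_3n^{-1/2}|\mathcal A|\leq\gamma$ when $c_0$ is small.

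For either value of $b$, let $\delta=\gamma/C_2$, and repeat the following operations as long as possible.
\begin{itemize}
\item If some $e\in H$ lies in no $b$-clique of the current $H$, move it from $H$ to $H^*$, which is initially empty.
\item If, for a record $\kappa$ and a $(j-1)$-set $B\supseteq\kappa$, the current $H$ has between $1$ and $\delta n$ members $e\supseteq B$ with $\kappa(e)=\kappa$, discard them.
\end{itemize}
By (iv), the discarded weight is at most $\gamma$. The family $H^*$ has no $b$-clique, since the first member of such a clique could not have been moved. So it remains to show that $H$ is empty at the end.

Suppose it is not. Then every $e\in H$ lies in a $b$-clique of $H$. Also, for each $v\in e\setminus\kappa(e)$, more than $\delta n$ members of $H$ contain $e\setminus\{v\}$.

\smallskip
\emph{Claim.} If a pair $Y$ is contained in a member of $H$, then there is $e\in H$ with $Y\subseteq e$ and $e\not\subseteq Y\cup\kappa(e)$.

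\smallskip
Suppose that the claim fails for $Y=\{y,y'\}$, and let $Z\supseteq Y$ be a $b$-clique of $H$. For each $(j-2)$-set $D\subseteq Z\setminus Y$, the record $\kappa_D=\kappa(D\cup Y)$ contains $D$, and so by (ii) it misses a vertex of $Y$. Call two such sets $D,D'$ adjacent if $|D\cup D'|=j-1$. Suppose that they are adjacent and that $\kappa_D$ and $\kappa_{D'}$ miss the same vertex, say $y'$. Then both records lie in $D\cup D'\cup\{y\}\in H$. They cannot cover this set, so $\kappa_D=D$ and $\kappa_{D'}=D'$.

Every $D$ is one of three pairwise adjacent sets. For $j\geq4$, take three subsets of a $(j-1)$-set. For $j=3$ we have $b=5$, and we take the three singletons. Two of the three records miss a common vertex of $Y$, so they miss all of $Y$. The third then shares a missing vertex with them, so it misses all of $Y$ as well. Thus every $(j-2)$-subset of $Z\setminus Y$ is a record. If $b=j+2$, these records cover $Z\setminus Y\in H$, contrary to (ii). If $b=j+1$, then $Z\setminus Y\in\mathcal A$, contrary to the preliminary step. This proves the claim.

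\smallskip
Now let $Y$ be any set of at most two vertices contained in a member of $H$. Enlarge it to a pair within that member and apply the claim. We get $e\supseteq Y$ in $H$ and a vertex $v\in e\setminus(Y\cup\kappa(e))$. Since $v$ can be replaced in more than $\delta n$ ways, $Y$ has more than $\delta n$ one-vertex extensions that are contained in members of $H$. Starting from $Y=\emptyset$, we find at least $(\delta n)^3$ ordered triples contained in members of $H$. So $|H|\geq(\delta n/j)^3>2^rM$ for small $c_0$. This is impossible, since $H$ lies in the support of $f$.
\end{proof}

\section{Conclusion}

Tur\'an's theorem has Chv\'atal--Gomory rank $\Theta(n)$, and every one of its analogues for hypergraph cliques has superlinear rank. So the $\mathbf1$-direction of the Tur\'an polytope is itself harder when $r\geq3$. For $3$-graphs the cause is Theorem~\ref{surplus}. An inequality that certifies the density up to $\varepsilon$ needs about $\varepsilon^{-3}$ variables, so one rounding gains only about $\varepsilon^3$, up to logarithms. Our bounds concern Chv\'atal--Gomory cuts in the edge variables. They say nothing about methods that use products of variables, such as flag algebras.

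We have not determined the exact order of the rank for any clique with $r\geq3$. For the tetrahedron it lies between $cn^2/\log^4n$ and $Cn^3$, and Theorem~\ref{tight} suggests that the lower end is closer to the truth. For $r\geq4$, we see no reason for the exponents $\frac76$ and $\frac32$ to be sharp. It would be interesting to know whether $\rk(n,a,r)=\Omega(n^{r/2})$ for all $a>r$.

\end{document}
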